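# The value of a round: optimal regret for noise-free batch Bayesian optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of parallel rounds limits Bayesian optimization when evaluations are exact and the objective is drawn from a Gaussian process with the squared exponential kernel. With $n$ evaluations in $T$ rounds, in dimension $d$, the smallest possible expected simple regret is
$$\exp\Big(-\Theta\big(n^{\,1+1/d-(d/(d+1))^{T-1}}\log n\big)\Big),$$
with constants that do not depend on $T$. Each additional round therefore raises the power of $n$, and $\log\log n/\log(1+1/d)\pm O(1)$ rounds are necessary and sufficient to match the exponent of fully sequential search. The upper bound is attained by an elimination algorithm with no tuning parameters. The lower bound covers randomized strategies that choose their batch sizes adaptively.

## 1. Introduction

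We study the maximization of an unknown function $f$ over a compact set $\mathcal X\subset\mathbb R^d$ with nonempty interior. Evaluations are exact, as when $f$ is the output of a deterministic simulator, and they can be run in parallel.

An *$(n,T)$-strategy* works in $T$ rounds. In each round it selects a batch of points, as a measurable function of earlier results and an independent random seed, and then sees the values of $f$ on that batch. It makes at most $n$ evaluations in total and finally recommends a point $\hat x\in\mathcal X$. Its simple regret is
$$R:=f^*-f(\hat x),\qquad f^*:=\max_{\mathcal X}f.$$
We measure performance on average over the following prior.

**Assumption 1.** The function $f$ is a centered Gaussian process (GP) with covariance $k(x,y)=\exp(-|x-y|^2/2)$.

Other lengthscales are covered by rescaling $\mathcal X$. Let $r^*(n,T)$ be the infimum of $\mathbb E[R]$ over all $(n,T)$-strategies. The case $T=1$ is a fixed design, and $T=n$ is fully sequential search.

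For noisy evaluations, the tradeoff between rounds and worst-case regret is well understood [13, 17, 18, 19]. For exact evaluations of a GP sample, sequential search is known to converge almost exponentially fast [10], but to our knowledge the dependence on the number of rounds has not been determined. This leaves a basic question:

> **How much accuracy does each round of feedback buy, and how many rounds are enough?**

We answer it, up to constants in the exponent, for every $T$.

First, we show that a simple elimination algorithm attains the rate in the abstract, without being told $T$. The analysis rests on two estimates. One is a polynomial growth bound for the approximation dimension of the kernel on an *arbitrary* set. The other is a tail bound for this dimension on the random set of near-maximizers.

Second, we prove a matching lower bound. We construct an event on which many local maxima stay nearly tied from round to round, while their locations move away from the places that the strategy has examined.

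Finally, we deduce the number of rounds needed for full adaptivity, up to an additive constant. We also treat equal batches and the regret of the best evaluated point.

## 2. Related work

The average-case theory of noise-free global optimization has concentrated on Brownian motion. There, fixed designs have error of order $n^{-1/2}$ [20], while adaptive methods beat every polynomial rate [8, 14]. Vazquez and Bect [25] remark on how few average-case results exist for other Gaussian priors. For smooth priors, the closest work is that of de Freitas, Smola and Zoghi [10]. Their branch-and-bound method has regret $O(\exp(-\tau n/(\log n)^{d/4}))$ with high probability, where $\tau$ depends on the sample path. Its number of stages grows with $n$, and no matching lower bound is given.

A second line of work treats exact evaluations of a fixed function in a reproducing kernel Hilbert space (RKHS), either sequentially [7, 15, 26] or in parallel [23]. Those guarantees are worst-case over a norm ball. They do not exploit the small size of the near-optimal set of a random function.

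For noisy problems, doubly logarithmic numbers of batches arise in finite-armed bandits [13, 19] and in kernel bandits [17, 18]. Our algorithm is a noise-free version of the batched pure exploration of Li and Scarlett [17]. Filling a batch by conditioning the variance on pending points appears earlier in [9, 11]. Our contribution on this side is the schedule and the analysis.

Finally, our lower bound follows the plan of Valiant's adversary for finding a maximum by parallel comparisons [24], which keeps a shrinking set of candidates alive. Here the candidates must also be local maxima of one analytic function, and we must pay for them in prior probability.

## 3. Problem Setup and Preliminaries

After a translation, $[0,b]^d\subset\mathcal X$ for some $0<b\le1$. Let $\Omega$ be a closed ball about the origin containing every point within distance 1 of $\mathcal X$, and write
$$\|g\|:=\max_{|\alpha|\le3}\sup_\Omega|\partial^\alpha g|.$$
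The positive constants $c,C,n_0$ depend only on $\mathcal X$, and we assume $n\ge n_0$. Put
$$\theta:=\frac d{d+1},\qquad \Gamma=\Gamma(n,T):=n^{1+1/d-\theta^{T-1}}\in[n^{1/d},n^2].$$

**The kernel.** Let $G(x)=e^{-|x|^2/2}$. For an integer $p\ge1$, the RKHS $H_p$ of the kernel $k^p$ consists of the functions $G^p\tilde g$, with $\tilde g=\sum_\alpha c_\alpha x^\alpha$, for which
$$\|G^p\tilde g\|_{H_p}^2=\sum_\alpha\frac{\alpha!\,c_\alpha^2}{p^{|\alpha|}}=\Big(\frac p\pi\Big)^d\int_{\mathbb C^d}|\tilde g(z)|^2e^{-p|z|^2}dz \tag{3.1}$$
is finite [3, 22]. Write $H=H_1$ and $k_x=k(x,\cdot)$. The functions $\psi_\alpha=Gx^\alpha/\sqrt{\alpha!}$ are an orthonormal basis of $H$, and $f=\sum_\alpha\xi_\alpha\psi_\alpha$ with independent standard normal $\xi_\alpha$. We use
$$\|k_x\|_H=1,\quad\|k_x-k_y\|_H\le|x-y|,\quad\|h\|\le C\|h\|_H,\quad\|h\|_{H_p}\le p^{d/4}\|h\|_H. \tag{3.2}$$
The last inequality holds because the spectral density of $k$ is at most $p^{d/2}$ times that of $k^p$.

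For a polynomial $q$, let $|q|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. If $q$ has degree at most $r$, then (3.1) gives
$$\|Gq\|_H\le r^{r/2}|q|_1. \tag{3.3}$$

**The posterior.** Let $\mathcal F_j$ be generated by the seed and the first $j$ rounds. The points of round $j+1$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the process $f$ is Gaussian with the usual posterior mean $\mu_j$ and covariance [4]. Its standard deviation $\sigma_j(x)$ is the distance in $H$ from $k_x$ to the span of the $k_y$ with $y$ already evaluated. Its Cameron–Martin space consists of the $h\in H$ that vanish at those points, with the norm of $H$. We write $\sigma_j(x\mid P)$ for the standard deviation after also conditioning on the values at the points of $P$. It does not depend on those values.

**Approximation dimension.** For a nonempty $S\subset\mathcal X$ and $w>0$, define
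$$N_S(w):=\min\Big\{\dim W:\ W\subset H\text{ a subspace},\ \sup_{x\in S}\operatorname{dist}_H(k_x,W)\le e^{-w}\Big\}.$$
This is at least 1 and is nondecreasing in $S$ and $w$. We denote the near-optimal sets by $Z(v):=\{x\in\mathcal X:f(x)\ge f^*-e^{-v}\}$.

## 4. Algorithm and statement of main results (Theorems 4.1 and 4.2)

The algorithm keeps a compact set of candidates. It spends each batch reducing the largest uncertainty on that set, and then discards points whose estimated regret is large.

**Algorithm 1.** Set $\mathcal X_0=\mathcal X$. For $j=1,\dots,T$:

1. Start from $P=\emptyset$. Repeat $n_j:=\lfloor n2^{-j}\rfloor$ times: add to $P$ a maximizer of $\sigma_{j-1}(x\mid P)$ over $\mathcal X_{j-1}$.
2. Evaluate $f$ on $P$. Put $\bar\sigma_j=\max_{\mathcal X_{j-1}}\sigma_j$ and $\varepsilon_j=\sqrt{\bar\sigma_j}$.
3. Set $\mathcal X_j=\{x\in\mathcal X_{j-1}:\ \max_{\mathcal X_{j-1}}\mu_j-\mu_j(x)\le2\varepsilon_j\}$.

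Recommend a maximizer of $\mu_T$ over $\mathcal X_T$. Break all ties lexicographically.

**Theorem 4.1.** *Under Assumption 1, for all $n\ge n_0$ and $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E[R]\le\exp\big(-c\,\Gamma(n,T)\log n\big).$$

**Theorem 4.2.** *Under Assumption 1, for all $n\ge n_0$ and $T\ge1$, every $(n,T)$-strategy satisfies*
$$\mathbb E[R]\ge\exp\big(-C\,\Gamma(n,T)\log n\big).$$

The proofs occupy Sections 5 and 6. The table lists the power of $n$ in $\Gamma$.

| | $T=1$ | $T=2$ | $T=3$ | $T=4$ | $T\to\infty$ |
|---|---|---|---|---|---|
| $d=1$ | $1$ | $3/2$ | $7/4$ | $15/8$ | $2$ |
| $d=2$ | $1/2$ | $5/6$ | $19/18$ | $65/54$ | $3/2$ |

The first column is the familiar rate for approximating $f$ on all of $\mathcal X$. As soon as $\theta^{T-1}\le1/d$, the expected regret is at most $\exp(-cn\log n)$. A number of rounds depending only on $d$ thus suffices to improve on the sequential rate of [10] for this kernel.

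**Corollary 4.3.** *Let $T^*(n)=\log\log n/\log(1+1/d)$.*

*(a) A sequence $T_n$ satisfies $\log r^*(n,T_n)\asymp\log r^*(n,n)$ if and only if $T_n\ge T^*(n)-O(1)$.*

*(b) Suppose that each of $T$ rounds allows $m$ evaluations. For fixed $T$, the optimal expected regret is $\exp(-\Theta_T(\Gamma(m,T)\log m))$. For $T\ge2\lceil T^*(mT)\rceil$ and $mT$ large, it is $\exp(-\Theta((mT)^{1+1/d}\log(mT)))$.*

*(c) If $\hat x$ must be an evaluated point, the optimal expected regret with $n$ evaluations in $T+1$ rounds is $\exp(-\Theta(\Gamma(n,T)\log n))$.*

We prove this in Appendix B. By (b), batches as large as doubly exponential in $T$ lose only a constant factor in the exponent.

**Remark 1.** Our results count evaluations and rounds in exact arithmetic. They do not bound the cost of the inner maximizations, and the constants depend on the dimension.

## 5. Proof of Theorem 4.1

**Reduction to the posterior variance.** Let $\mathcal G_j$ be the event that $|f-\mu_j|\le\varepsilon_j$ on $\mathcal X_{j-1}$.

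**Lemma 5.1.** *On $\mathcal G_1\cap\dots\cap\mathcal G_j$, the set $\mathcal X_j$ contains a maximizer of $f$, and $f\ge f^*-4\varepsilon_j$ on $\mathcal X_j$. Moreover, if $\bar\sigma_j\le c$, then $\mathbb P(\mathcal G_j^c\mid\mathcal F_j)\le\exp(-1/(8\bar\sigma_j))$.*

*Proof.* Suppose inductively that a maximizer $x^*$ lies in $\mathcal X_{j-1}$. Then
$$\mu_j(x^*)\ge f^*-\varepsilon_j\ge\max_{\mathcal X_{j-1}}\mu_j-2\varepsilon_j,$$
so $x^*\in\mathcal X_j$. Every $x\in\mathcal X_j$ satisfies $f(x)\ge\mu_j(x^*)-3\varepsilon_j\ge f^*-4\varepsilon_j$.

The second claim is trivial when $\bar\sigma_j=0$. Otherwise, given $\mathcal F_j$, the process $f-\mu_j$ on $\mathcal X_{j-1}$ is centered Gaussian. Its standard deviations are at most $\bar\sigma_j$, and its canonical metric is at most $|x-y|$. Dudley's entropy bound [1] shows that the expected supremum of its absolute value is at most $C\bar\sigma_j\sqrt{\log(1/\bar\sigma_j)}\le\varepsilon_j/2$. By the Borell–TIS inequality [1], a further deviation of $\varepsilon_j/2$ has probability at most $\exp(-\varepsilon_j^2/(8\bar\sigma_j^2))$. ∎

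**Proof outline.** It remains to show that $\bar\sigma_j$ decreases quickly.

1. Section 5.1 bounds $\bar\sigma_j$ through the approximation dimension of $\mathcal X_{j-1}$ at a fine accuracy.
2. Section 5.2 bounds the dimension at a fine accuracy by the dimension at a coarse one, for any set.
3. Section 5.3 bounds the coarse dimension of a near-optimal set.
4. Section 5.4 combines these bounds by induction over the rounds.

### 5.1. Bounding the variance after a batch

The next lemma is the determinant argument for greedy approximation from [12, 21].

**Lemma 5.2.** *If $n_j\ge2N_{\mathcal X_{j-1}}(v)$, then $\bar\sigma_j^2\le2e^{-v}$.*

*Proof.* Let $D=N_{\mathcal X_{j-1}}(v)$, and let $\Sigma$ be the prior covariance matrix of the first $2D$ selections in the batch. Its determinant is the product of their successive conditional variances. Each factor is at least $\bar\sigma_j^2$, by the greedy choice and because conditioning reduces variance.

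The trace of $\Sigma$ is $2D$, so its $D$ largest eigenvalues have product at most $2^D$. Projecting onto an optimal subspace $W$ splits $\Sigma$ into a matrix of rank at most $D$ and a positive semidefinite matrix of trace at most $2De^{-2v}$. The $D$ smallest eigenvalues therefore have sum at most $2De^{-2v}$, and product at most $(2e^{-2v})^D$. Hence $\bar\sigma_j^{4D}\le(4e^{-2v})^D$. ∎

### 5.2. Bounding the growth of $N_S$

**Lemma 5.3.** *For every nonempty $S\subset\mathcal X$ and all $v\ge w\ge d+4$,*
$$N_S(v)\le4\,(5v/w)^d\,N_S(w).$$

*Proof.* Put $D=N_S(w)$, $\eta=e^{-w}$ and $p=\lceil4v/w\rceil\le5v/w$. Let $\Pi$ be the orthogonal projection onto a subspace $W$ attaining $N_S(w)$.

The map $k_x^p\mapsto k_x^{\otimes p}$ extends to an isometry $J:H_p\to H^{\otimes p}$. Its adjoint is pointwise multiplication, $J^*(g_1\otimes\dots\otimes g_p)=g_1\cdots g_p$. Let $\Pi_i$ denote $\Pi$ acting on the $i$-th tensor factor.

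For $g=G\tilde g\in H$, formula (3.1) and the identity $\sum_\alpha|z^\alpha|^2/\alpha!=e^{|z|^2}$ give
$$\sum_{\alpha_2,\dots,\alpha_p}\|g\,\psi_{\alpha_2}\cdots\psi_{\alpha_p}\|_{H_p}^2=\Big(\frac p\pi\Big)^d\int_{\mathbb C^d}|\tilde g(z)|^2e^{-|z|^2}dz=p^d\|g\|_H^2.$$
Summing over an orthonormal basis of $W$ yields
$$\operatorname{tr}(J^*\Pi_iJ)=\|J^*\Pi_i\|_{\rm HS}^2=p^dD.$$

Let $Q$ be the spectral projection of $\sum_i\Pi_i$ onto the eigenvalues at most $p/2$. Then $I-Q\preceq(2/p)\sum_i\Pi_i$. So the operator $E=J^*(I-Q)J$ satisfies $0\preceq E\preceq I$ and $\operatorname{tr}E\le2p^dD$.

Let $W'\subset H_p$ be spanned by the eigenvectors of $E$ with eigenvalue above $1/2$. Then $\dim W'\le4p^dD$, and $I-E$ dominates half the projection onto $W'^\perp$. For $x\in S$,
$$\operatorname{dist}_{H_p}(k_x^p,W')^2\le2\langle k_x^p,(I-E)k_x^p\rangle=2\|Qk_x^{\otimes p}\|_{H^{\otimes p}}^2\le2(2\eta)^p.$$
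For the last step, expand each factor as $\Pi k_x+(I-\Pi)k_x$. This produces $2^p$ orthogonal terms. Each term retained by $Q$ has at least $p/2$ factors of norm at most $\eta$, and its other factors have norm at most 1.

Finally, let $\iota:H\to H_p$ be the inclusion. We have $\iota^*k_x^p=k_x$, and $\iota^*$ has norm at most $p^{d/4}$ by (3.2). Since $\eta\le2^{-d-4}$,
$$\operatorname{dist}_H(k_x,\iota^*W')\le\sqrt2\,p^{d/4}(2\eta)^{p/2}\le2^{p(d+4)/4}\eta^{p/2}\le\eta^{p/4}\le e^{-v}.\qquad∎$$

### 5.3. Bounding the dimension of a near-optimal set

Put $a=4d+4$.

**Lemma 5.4.** *Let $w\ge C$ and let $2\le D\le e^w$ be an integer. Outside an event of probability at most $e^{-wD}$, we have $N_{Z(aw)}(w)<D$.*

*Proof.* Write $\Lambda=e^w$ and $\eta=e^{-aw}$. Call $(x_1,\dots,x_D)$ *stable* if there are $\ell_i\in H$ with $\ell_i(x_l)=1\{i=l\}$ and $\|\ell_i\|_H\le\Lambda$.

Suppose that $N_{Z(aw)}(w)\ge D$. Choose $D$ points of the compact set $Z(aw)$ that maximize the Gram determinant of the $k_{x_i}$. This determinant is positive. Each $x_i$ maximizes the distance from $k_x$ to the span of the other $D-1$ vectors, so that distance exceeds $1/\Lambda$. The dual basis then shows that the tuple is stable.

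Cover $\mathcal X$ by at most $C\Lambda^{2d}$ compact subsets of diameter at most $1/(4D\Lambda)$. Consider any tuple $(Q_1,\dots,Q_D)$ of these cells that contains a stable tuple, and fix corresponding functions $\ell_i$ deterministically. Let $m_i(g)=\max_{Q_i}g$, and let $\mathcal B$ be the set of $g$ with $|m_i(g)-m_D(g)|\le\eta$ for all $i$. By the preceding paragraph, it suffices to bound the sum of $\mathbb P(f\in\mathcal B)$ over these tuples of cells.

For $t\in\mathbb R^{D-1}$ put $t_D=0$ and $\ell_t=\sum_it_i\ell_i$. By (3.2), $|\ell_t-t_i|\le|t|_\infty/4$ on $Q_i$. Adding $\ell_t$ to any function therefore changes $m_i-m_D$ by $t_i$, up to an error of $|t|_\infty/2$. If $g$ and $g+\ell_t$ both belong to $\mathcal B$, it follows that $|t|_\infty\le4\eta$. So for each $g$, the set $\{t:g+\ell_t\in\mathcal B\}$ lies in a cube of side $4\eta$.

Decompose $f=f_\perp+\ell_\zeta$, where $\zeta$ is independent of $f_\perp$ and is centered Gaussian with precision matrix $(\langle\ell_i,\ell_l\rangle_H)_{i,l<D}$. By Hadamard's inequality, the density of $\zeta$ is at most $\Lambda^{D-1}$. Hence $\mathbb P(f\in\mathcal B)\le(4\eta\Lambda)^{D-1}$. Using $D\le2(D-1)$, the sum over tuples is at most
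$$(C\Lambda^{4d+1}\eta)^{D-1}=(Ce^{-3w})^{D-1}\le e^{-wD}.\qquad∎$$

### 5.4. Proof of Theorem 4.1

Let $r=\lfloor(n/8)^{1/d}\rfloor$. The span of $\{\psi_\alpha:|\alpha|<r\}$ has dimension at most $n/8$. Its squared distance from $k_x$ is
$$e^{-|x|^2}\sum_{i\ge r}\frac{|x|^{2i}}{i!}\le\frac{|x|^{2r}}{r!}.$$
Hence, for a constant $c_1>0$,
$$N_{\mathcal X}(5ac_1n^{1/d}\log n)\le n/8. \tag{5.1}$$
Define
$$B_0=48(50a)^d,\qquad L=\frac{c_1\Gamma\log n}{2B_0},\qquad y_j=n^{\theta^{T-j}},\qquad w_j=\frac{B_0\,2^jy_jL}{n}.$$
Then $w_1=c_1n^{1/d}\log n$, $w_{j+1}/w_j=2y_j^{1/d}$ and $w_T\ge L$.

Let $\tau\le T$ be the first index with $w_\tau\ge L$, so that $\tau\le1+\log_2n$. For $j<\tau$ put $D_j=\lceil2L/w_j\rceil$. These integers satisfy $2\le D_j\le3L/w_j\le n\le e^{w_j}$. Let
$$\mathcal G=\bigcap_{j\le\tau}\mathcal G_j\ \cap\ \bigcap_{j<\tau}\{N_{Z(aw_j)}(w_j)<D_j\}.$$

We claim that $4\varepsilon_j\le e^{-aw_j}$ on $\mathcal G$ for every $j\le\tau$. By Lemma 5.2, it is enough that
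$$n_j\ge2N_{\mathcal X_{j-1}}(5aw_j), \tag{5.2}$$
since then $4\varepsilon_j\le5e^{-5aw_j/4}\le e^{-aw_j}$.

For $j=1$, (5.2) holds deterministically by (5.1). Suppose the claim holds for some $j<\tau$. Lemma 5.1 gives $\mathcal X_j\subset Z(aw_j)$, so $N_{\mathcal X_j}(w_j)\le3L/w_j$. By Lemma 5.3,
$$2N_{\mathcal X_j}(5aw_{j+1})\le8\Big(\frac{25a\,w_{j+1}}{w_j}\Big)^d\frac{3L}{w_j}=24(50a)^dy_j\cdot\frac n{B_02^jy_j}=\frac n{2^{j+1}}.$$
The left side is an integer, so (5.2) holds for $j+1$. This proves the claim.

Since $\hat x\in\mathcal X_T\subset\mathcal X_\tau$, we have $R\le e^{-L}$ on $\mathcal G$. The case $j=1$ also shows that $\bar\sigma_j\le\bar\sigma_1\le n^{-4}$ always. Lemmas 5.1 and 5.4 therefore give
$$\mathbb P(\mathcal G^c)\le\tau\big(e^{-n^4/8}+e^{-2L}\big)\le e^{-L}.$$
As $R\le2\sup_{\mathcal X}|f|$ has a bounded second moment, Cauchy–Schwarz yields $\mathbb E[R]\le e^{-L}+Ce^{-L/2}$. ∎

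## 6. Proof of Theorem 4.2

**Reduction to unresolved ties.** Fix a strategy. For a finite nonempty $A\subset\mathcal X$ and $0<\lambda<1$, let $\mathcal P(A,\lambda)$ be the set of $\varphi\in C^3(\Omega)$ satisfying
$$\|\varphi\|\le1-\lambda,\qquad\varphi=0\text{ on }A,\qquad\varphi\le-\lambda\operatorname{dist}(\cdot,A)^2\text{ on }\Omega.$$
These functions have exactly tied peaks on $A$. Define the open set
$$\mathcal N(A,\lambda)=\{g:\|g-\varphi\|<\lambda^8\text{ for some }\varphi\in\mathcal P(A,\lambda)\},$$
and put $I(A,\lambda)=-\log\mathbb P(f\in\mathcal N(A,\lambda))$. We allow $A$ to be random, with finitely many possible values.

**Lemma 6.1.** *Let $\lambda\le1/2$. Suppose that $A$, two points $z,z'\in A$ and a function $h\in H$ are $\mathcal F_T$-measurable. Suppose that $h$ vanishes at all evaluated points, and that $h(z)=1$, $h(z')=0$ and $\|h\|_H\le1/\lambda$. Then*
$$\mathbb E[R]\ge\frac\lambda{16e}\,e^{-2I(A,\lambda)}.$$

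*Proof.* Condition on $\mathcal F_T$, which fixes $\hat x$, and let $\rho(g)=\max_{\mathcal X}g-g(\hat x)$. For $g\in\mathcal N(A,\lambda)$,
$$\rho(g+\lambda h)+\rho(g-\lambda h)\ge g(z)+\lambda+g(z')-2g(\hat x)\ge\lambda-4\lambda^8\ge\lambda/2.$$
So one of the two terms is at least $\lambda/4$. Apply Lemma A.1 to the posterior with $\epsilon=1$, take expectations, and use Jensen's inequality. This gives $e^{-I(A,\lambda)}\le2\sqrt{e\,\mathbb P(R\ge\lambda/4)}$. ∎

**Proof outline.**

1. Section 6.1 builds a tree of possible peak locations.
2. Section 6.2 shows that $n$ evaluations leave the value and gradient adjustable at all but $n$ nodes of a level.
3. Section 6.3 bounds the probability that $f$ has nearly tied peaks at the top level.
4. Section 6.4 bounds the cost of moving some peaks down one level and tightening their tie.
5. Section 6.5 follows adjustable nodes down the tree and applies Lemma 6.1.

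### 6.1. The tree of peak locations

Let $K\ge9$ be a constant, depending only on $d$, that we fix in Lemma 6.3. Put
$$B=(16K)^d,\qquad s_0=\big\lceil(4Bn^{1-\theta^{T-1}})^{1/d}\big\rceil,\qquad D_0=s_0^d.$$
Then
$$D_0n^{1/d}\le C\Gamma,\qquad s_0^{d+1}\le C\Gamma. \tag{6.1}$$
If $D_0\ge n+2$, the tree has depth $T_0=0$. Otherwise it has depth $T_0=T$, and we define
$$s_j=\big\lceil(2n/D_{j-1})^{1/d}\big\rceil\quad(j\ge1),\qquad D_1=\lfloor D_0/2\rfloor,\qquad D_j=\Big\lfloor\frac{D_{j-1}}{2Ks_j}\Big\rfloor\quad(j\ge2).$$
The number $D_j$ will count the peaks that survive round $j$. For $0\le j\le T_0$ set
$$M_j=s_0\cdots s_j,\qquad L_j=K^{j+1}M_j\log n,\qquad\lambda_j=e^{-L_j}.$$
Thus $\lambda_0\le n^{-9}$ and $\lambda_{j+1}\le\lambda_j^8$.

**Lemma 6.2.** *We have $\sum_{j=0}^{T_0}D_jL_j\le C\Gamma\log n$. For $0\le j\le T_0$, we also have $2\le D_j\le Cn$, $s_j\le Cn$ and $M_j\le n^3$.*

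*Proof.* The case $T_0=0$ follows from (6.1). Otherwise $D_{j-1}\le2n$, so $s_j\le4(n/D_{j-1})^{1/d}$.

We show that $D_j\ge Bn^{1-\theta^{T-j}}$ for $1\le j\le T$, using $\lfloor x\rfloor\ge x/2$ for $x\ge1$. The case $j=1$ is immediate. If the bound holds for $j-1$, then
$$\frac{D_{j-1}}{2Ks_j}\ge\frac{D_{j-1}^{1+1/d}}{8Kn^{1/d}}\ge2Bn^{1-\theta^{T-j}},$$
so it holds for $j$. In particular $D_j\ge2$.

For $j\ge2$, the relation $L_j=Ks_jL_{j-1}$ gives $D_jL_j\le D_{j-1}L_{j-1}/2$. Moreover,
$$D_0L_0=Ks_0^{d+1}\log n,\qquad D_1L_1\le4K^2D_0n^{1/d}\log n.$$
Now (6.1) bounds the sum. Finally, $M_j\le L_j/\log n\le C\Gamma\le n^3$. ∎

Put $r_0=b/s_0$ and $r_j=\lambda_{j-1}^8$ for $j\ge1$. Define
$$Y_j=\Big\{\sum_{i=0}^jt_ir_i:\ t_i\in\{0,\dots,s_i-1\}\Big\},\qquad V_j=Y_j^d.$$
The *children* of $z\in V_{j-1}$ are the $s_j^d$ points of $z+r_j\{0,\dots,s_j-1\}^d$. They lie within distance $\sqrt d\,s_jr_j\le\lambda_{j-1}^7$ of $z$.

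Since $\lambda_i\le r_i$, we have $\sum_{l>i}s_lr_l\le2\lambda_i^7\le r_i/2$. Consequently $Y_j\subset[0,b-r_0/2]$. Also, two points of $Y_j$ whose digits first differ at position $i$ are at least $r_i/2$ apart.

### 6.2. Perturbations that the evaluations cannot see

Let $\partial_0$ be the identity, and let $\partial_1,\dots,\partial_d$ be the partial derivatives.

**Lemma 6.3.** *Let $0\le j\le T_0$, and let $P\subset\mathcal X$ have at most $n$ points. All but at most $|P|$ nodes of $V_j$ can be declared free so that the following holds. For each free $z$ there are $h_{z,0},\dots,h_{z,d}\in H$ that vanish on $P$ and satisfy*
$$\partial_lh_{z,i}(y)=1\{(y,l)=(z,i)\}\quad\text{for all free }y\text{ and }0\le l\le d, \tag{6.2}$$
$$\|h_{z,i}\|_H+\|h_{z,i}\|\le n^{-3}/\lambda_j.$$
*The choices can be made measurably in $P$.*

*Proof.* We first treat $P=\emptyset$. Put $M_{-1}=1$ and $L_{-1}=\log n$, so that $\log(2/r_i)\le9L_{i-1}$ for every $i\ge0$. Fix $y\in Y_j$. At most $M_j/M_{i-1}$ other points first differ from $y$ at position $i$. Hence
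$$\sum_{y'\in Y_j\setminus\{y\}}\log\frac1{|y-y'|}\le\sum_{i=0}^j\frac{M_j}{M_{i-1}}\,9L_{i-1}=9M_j\log n\sum_{i=0}^jK^i\le\frac{18L_j}K.$$
The Lagrange polynomial of $y$ on $Y_j$ thus has coefficient norm at most $2^{M_j}e^{18L_j/K}\le e^{19L_j/K}$.

For $z\in V_j$, let $q_z$ be the product over coordinates of these polynomials. Put $F_z=Gq_z^2/G(z)$ and
$$g_{z,0}(x)=\big(1-\nabla F_z(z)\cdot(x-z)\big)F_z(x),\qquad g_{z,i}(x)=(x_i-z_i)F_z(x)\quad(1\le i\le d).$$
These functions satisfy (6.2) on all of $V_j$. Each is $G$ times a polynomial of degree at most $3dM_j$. Also $|\partial_iF_z(z)|\le1+2M_j|q_z|_1$ and $1/G(z)\le e^{d/2}$. Using $M_j\le n^3$ and $M_j\log n\le L_j/K$ in (3.3), we obtain
$$\|g_{z,i}\|_H\le e^{C_1L_j/K},$$
where $C_1$ depends on $d$ but not on $K$.

For general $P$, consider the restrictions $g_{z,i}|_P\in\mathbb R^P$. Among them choose a basis of their span with maximal volume, breaking ties in a fixed order. This is the barycentric spanner of [2]. Let $\mathcal I$ be its index set, so $|\mathcal I|\le|P|$. By Cramer's rule,
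$$g_{z,i}|_P=\sum_{\beta\in\mathcal I}c_{z,i,\beta}\,g_\beta|_P\qquad\text{with }|c_{z,i,\beta}|\le1.$$

Declare $z$ free if none of the indices $(z,0),\dots,(z,d)$ lies in $\mathcal I$, and set $h_{z,i}=g_{z,i}-\sum_\beta c_{z,i,\beta}g_\beta$. These functions vanish on $P$ and satisfy (6.2). The sum of their two norms is at most $n^2e^{C_1L_j/K}$. Taking $K=\max\{9,C_1+5\}$ gives the stated bound. ∎

### 6.3. Bounding the probability of the initial tie

**Lemma 6.4.** *We have $I(V_0,\lambda_0)\le C\Gamma\log n$.*

*Proof.* Let $q(t)=\prod_{y\in Y_0}(t-y)$ and
$$\varphi(x)=-n^{-4s_0}\,G(x)\sum_{i=1}^dq(x_i)^2.$$
For large $n$ we have $2s_0\le2/r_0\le n^2$. By (3.3), $\|\varphi\|_H\le n^{-s_0}$, and hence $\|\varphi\|\le1/2$.

Since $|q(t)|\ge(r_0/2)^{s_0-1}\operatorname{dist}(t,Y_0)$, we also have $\varphi\le-n^{-9s_0}\operatorname{dist}(\cdot,V_0)^2$ on $\Omega$. Thus $\varphi\in\mathcal P(V_0,\lambda_0)$. Lemma A.1, with shift $\varphi$ and $\epsilon=1$, gives
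$$\mathbb P(f\in\mathcal N(V_0,\lambda_0))\ge e^{-1}\,\mathbb P(\|f\|<\lambda_0^8)^2.$$

Take $r=\lceil C_2\Gamma^{1/(d+1)}\rceil$, so that $\log r\ge(\log n)/(d(d+1))$. For $C_2$ large, (6.1) gives $r^{-r/8}\le\lambda_0^8$. Lemma A.2 completes the proof. ∎

### 6.4. Bounding the cost of one round

**Lemma 6.5.** *Let $\lambda\le c$ and $0<\lambda'\le\lambda^8$. Suppose that the following objects are $\mathcal F_j$-measurable:*

- *a set $A\subset\mathcal X$, together with functions $h_{z,i}$ ($z\in A$, $0\le i\le d$) that vanish at the points of the first $j$ rounds, satisfy (6.2) on $A$, and obey $\sum_{z,i}(\|h_{z,i}\|_H+\|h_{z,i}\|)\le1/\lambda$;*
- *a set $A'\subset\mathcal X$ of fixed size $D'\ge1$, obtained by keeping $D'$ points of $A$ and moving each by at most $\lambda^7$.*

*Then*
$$I(A',\lambda')\le(1+\lambda)\big(I(A,\lambda)+10(d+1)D'\log(1/\lambda')\big).$$

*Proof.* Condition on $\mathcal F_j$. Split $A$ into the kept points $A^+$ and the dropped points $A^-$, and write $z'$ for the new position of $z\in A^+$. Let $N=(d+1)D'$. For $t\in\mathbb R^N$ define
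$$\Delta_t=-\lambda^7\sum_{z\in A^-}h_{z,0}+\sum_{z\in A^+}\sum_{i=0}^dt_{z,i}h_{z,i}.$$
Fix $g\in\mathcal N(A,\lambda)$ and a corresponding $\varphi\in\mathcal P(A,\lambda)$. At each $z\in A$ we have $\varphi(z)=0$, $\nabla\varphi(z)=0$ and $\nabla^2\varphi(z)\preceq-2\lambda\,\mathrm{Id}$.

*Step 1: moving the peaks.* Consider the affine map
$$t\mapsto\big(\partial_i(g+\Delta_t)(z')\big)_{z\in A^+,\,0\le i\le d}.$$
By (6.2), its linear part differs from the identity by at most $C\lambda^7/\lambda\le1/2$ in the $\ell_\infty$ operator norm. Its value at $t=0$ has entries of size at most $C\lambda^7$, because $\varphi+\Delta_0$ and its gradient vanish on $A^+$. It therefore has a zero $t^*$ with $|t^*|_\infty\le C\lambda^7$.

Put $\varphi'=g+\Delta_{t^*}$. Then $\varphi'$ and $\nabla\varphi'$ vanish on $A'$, and $\|\varphi'-\varphi\|\le C\lambda^6$. In particular, $\|\varphi'\|\le1-\lambda'$.

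*Step 2: the new peaks are the global maxima.* On the ball of radius $\lambda^2$ about any $z\in A$,
$$\nabla^2\varphi'\preceq(-2\lambda+C\lambda^2)\,\mathrm{Id}\preceq-\lambda\,\mathrm{Id}.$$
There are three cases for $x\in\Omega$.

- If $x$ lies in such a ball with $z\in A^+$, then $\varphi'(x)\le-\lambda|x-z'|^2/2$.
- If $x$ lies in such a ball with $z\in A^-$, then (6.2) gives $\varphi'(z)=g(z)-\lambda^7$ and $\nabla\varphi'(z)=\nabla g(z)$. By concavity, $\varphi'(x)\le-\lambda^7+C\lambda^8\le-\lambda^7/2$.
- If $\operatorname{dist}(x,A)\ge\lambda^2$, then $\varphi'(x)\le-\lambda^5+C\lambda^6\le-\lambda^7/2$.

Since $\lambda'\le\lambda/2$ and $\lambda'\operatorname{diam}(\Omega)^2\le\lambda^7/2$, we conclude that $\varphi'\in\mathcal P(A',\lambda')$.

*Step 3: comparing probabilities.* If $|t-t^*|_\infty\le\lambda'^9$, then $\|\Delta_t-\Delta_{t^*}\|\le\lambda'^9/\lambda<\lambda'^8$. In that case $g+\Delta_t\in\mathcal N(A',\lambda')$.

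Draw $t$ uniformly from $[-\lambda^6,\lambda^6]^N$, independently of everything else. For each $g\in\mathcal N(A,\lambda)$, the condition above holds with probability at least $\lambda'^{9N}$. Each $\Delta_t$ lies in the Cameron–Martin space of the posterior and satisfies $\|\Delta_t\|_H^2\le\lambda$. By Fubini's theorem and Lemma A.1,
$$\lambda'^{9N}\,\mathbb P\big(f\in\mathcal N(A,\lambda)\mid\mathcal F_j\big)\le\sqrt e\;\mathbb P\big(f\in\mathcal N(A',\lambda')\mid\mathcal F_j\big)^{1/(1+\lambda)}.$$
Take expectations, apply Jensen's inequality on the right, and take logarithms. ∎

### 6.5. Proof of Theorem 4.2

Suppose first that $T_0=0$, so that $|V_0|\ge n+2$. Apply Lemma 6.3 at level 0 to the set of all evaluated points. At least two nodes $z,z'$ are free. The theorem follows from Lemmas 6.1, 6.2 and 6.4, with $A=V_0$ and $h=h_{z,0}$. This argument does not use the limit on the number of rounds.

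Now suppose that $T_0=T$. Let $A_0=V_0$, with the functions given by Lemma 6.3 for $P=\emptyset$. For $j=1,\dots,T$, apply Lemma 6.3 at level $j$ to the points of the first $j$ rounds.

At most $n/s_j^d\le D_{j-1}/2$ points of $A_{j-1}$ have no free child. We may therefore choose $D_j$ points of $A_{j-1}$ and one free child of each, using a fixed order. Let $A_j$ be the set of these children. Both $A_j$ and its functions $h_{z,i}$ are $\mathcal F_{j-1}$-measurable.

Since $(d+1)D_j\le n^3$, Lemma 6.5 applies to $(A_j,\lambda_j)$ and $(A_{j+1},\lambda_{j+1})$ for each $0\le j<T$. As $\prod_j(1+\lambda_j)\le2$, Lemmas 6.2 and 6.4 give
$$I(A_T,\lambda_T)\le2\Big(I(V_0,\lambda_0)+10(d+1)\sum_{j=1}^TD_jL_j\Big)\le C\Gamma\log n. \tag{6.3}$$
The set $A_T$ contains two free nodes $z,z'$, and $\log(1/\lambda_T)\le C\Gamma\log n$. Lemma 6.1 with $h=h_{z,0}$ finishes the proof. ∎

## 7. Conclusion

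We have determined the tradeoff between evaluations, rounds and expected regret for noise-free optimization under the squared exponential prior, up to constants in the exponent. The rate is set by rare sample paths with many nearly tied maxima, among which each batch must be shared. We have not determined the leading constants, or the optimal accuracy at a fixed confidence level, where those rare paths may be ignored.

## Appendix A. Useful results for Theorem 4.2

Both lemmas are standard, and we include short proofs. See [16] for shift inequalities of the first kind.

**Lemma A.1.** *Let $g$ be a Gaussian random element, and let $h$ have squared Cameron–Martin norm at most $\epsilon>0$. For every Borel set $\mathcal B$,*
$$\mathbb P(g+h\in\mathcal B)\le\sqrt e\;\mathbb P(g\in\mathcal B)^{1/(1+\epsilon)}.$$

*Proof.* Let $s^2\le\epsilon$ be the squared norm of $h$. By the Cameron–Martin theorem [6], the law of $g+h$ has density $\exp(U-s^2/2)$ with respect to the law of $g$, under which $U\sim N(0,s^2)$. For $q=1+1/\epsilon$, the $L^q$ norm of this density is $\exp((q-1)s^2/2)\le\sqrt e$. Apply Hölder's inequality. ∎

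**Lemma A.2.** *For all sufficiently large integers $r$,*
$$\mathbb P(\|f\|<r^{-r/8})\ge\exp(-Cr^{d+1}\log r).$$

*Proof.* Since $\alpha!\ge|\alpha|!/d^{|\alpha|}$, we have $\|\psi_\alpha\|\le C^{|\alpha|+1}/\sqrt{|\alpha|!}$. Thus $\sum_\alpha\|\psi_\alpha\|\le C$, and $\sum_{|\alpha|\ge r}\|\psi_\alpha\|\le r^{-r/4}$ for large $r$.

By Markov's inequality, $\|\sum_{|\alpha|\ge r}\xi_\alpha\psi_\alpha\|\le2r^{-r/4}$ with probability at least $1/2$. Independently, the at most $r^d$ remaining coefficients all have absolute value at most $r^{-r/4}$ with probability at least $(r^{-r/4}/3)^{r^d}$. On both events, $\|f\|\le Cr^{-r/4}<r^{-r/8}$. ∎

Sharp small-ball estimates for smooth stationary processes on an interval can be found in [5].

## Appendix B. Proof of Corollary 4.3

(a) By the two theorems, the ratio of the logarithms is of order $\exp(-\theta^{T_n-1}\log n)$. This is bounded away from zero exactly when $T_n\ge T^*(n)-O(1)$.

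(b) The lower bounds follow from Theorem 4.2 with $n=mT$. For fixed $T$, the upper bound follows by running Algorithm 1 with $n=m$.

In the second regime, run it with $n=\lfloor mT/2\rfloor$ for $T'=\lfloor T/2\rfloor$ rounds, and split each batch into pieces of size at most $m$. This takes at most $n/m+T'\le T$ rounds. Since $\theta^{T'-1}\log n\le2$, Theorem 4.1 gives the claim.

(c) Algorithm 1 uses at most $n-1$ evaluations, so round $T+1$ can evaluate its recommendation. This gives the upper bound.

For the lower bound, the case $T_0=0$ of Section 6.5 applies unchanged. Otherwise, carry out the construction for the first $T$ rounds and write $\lambda=\lambda_T$. The locations of all evaluations, including those of round $T+1$, are $\mathcal F_T$-measurable.

Fix $z\in A_T$. The $n+1$ points $z+(i\lambda^8,0,\dots,0)$, $0\le i\le n$, lie in $\mathcal X$. One of them, say $z'$, is at distance at least $\lambda^8/2$ from every evaluated point. Lemma 6.5 and (6.3) give $I(\{z'\},\lambda^8)\le C\Gamma\log n$.

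When $f\in\mathcal N(\{z'\},\lambda^8)$, we have $f(z')\ge-\lambda^{64}$, whereas every evaluated point has value at most $-\lambda^{24}/4+\lambda^{64}$. The regret is then at least $\lambda^{25}\ge\exp(-C\Gamma\log n)$. ∎
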